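# Uncertain conic programs: violation levels and Newton complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario approach replaces an uncertain convex program by $N$ sampled constraints, and accepts a solution that violates a fraction $\epsilon$ of the unseen ones. The sampled constraints themselves are enforced exactly, for which standard interior-point methods take about $\sqrt N$ Newton steps. We ask how many steps are needed when the solver is granted the same tolerance $\epsilon$.

For a strictly feasible system of $N$ conic constraints, each with barrier parameter at most $\nu$, we give a deterministic method that satisfies all but $\epsilon N$ of them after $O(\ell^{4/3}(\nu^2N/\epsilon)^{1/3})$ steps. Here $\ell$ is logarithmic in $\nu N$ and in a condition number. A variant treats a single matrix inequality, with violation measured by the number of eigenvalues of the wrong sign.

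We also prove lower bounds for deterministic methods that access the data only through Newton systems, with arbitrary positive definite Hessians. For linear constraints with condition number at most $N$, such methods need $\Omega(\sqrt N)$ solves to satisfy every constraint. To reach a level $\epsilon$ below an absolute constant they need $\Omega(\min\{\sqrt{N/\ln N},(N/\epsilon)^{1/3}\})$. In this model, the trade-off between violation and Newton steps is thus determined up to logarithmic factors.

## 1. Introduction

An uncertain convex program in conic form is a family of problems

$$\min_{x\in\mathbb R^n} c^Tx\quad\text{subject to}\quad A(\delta)x+b(\delta)\in K,\qquad \delta\in\Delta, \tag{1}$$

where $K$ is a closed convex cone and $\delta$ is a random parameter with distribution $P$. Uncertain linear, least-squares and semidefinite programs all have this form. The violation probability of a decision $x$ is

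$$V(x)=P\{\delta: A(\delta)x+b(\delta)\notin K\}.$$

Calafiore and Campi [1] proposed to draw $N$ independent instances of $\delta$ and to solve the program with these constraints only. They proved that its solution has expected violation probability at most $n/(N+1)$. Their broader message was that accepting a small risk makes uncertain programs computationally easier. The statistical side of this message has since been made sharp [2], and extended to solutions that violate some of the sampled constraints [3]. This paper concerns the effort spent inside the solver.

### 1.1. Current solution approaches

Each iteration of an interior-point method solves a Newton system, which is a weighted least-squares problem. If $K$ has a barrier with parameter $\nu$, the classical theory bounds the number of iterations on the sampled program by $\sqrt{\nu N}$, times a logarithmic factor [4, 5]. For linear programs, Lee and Sidford [6] replace $\sqrt N$ by $\sqrt n$, up to logarithms. The total arithmetic work has been reduced greatly [7, 8], but the square root in the number of Newton systems has remained.

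Smaller exponents are known for special problems. Cube-root bounds hold for approximate maximum flow [9] and for approximate $\ell_1$ and $\ell_\infty$ regression [10, 11]. Perturbed interior-point methods beat the square root for unit-capacity flows [12, 13], and Vladu [14] obtains a cube root for problems defined by M-matrices. For general linear inequalities there are parallel methods whose number of rounds is polynomial in the inverse margin [15]. To our knowledge, no bound below the square root with polylogarithmic dependence on the conditioning was available for general linear constraints, even at a fixed violation level.

The lower bounds in [16, 17, 18] concern particular families of methods, such as those that remain near a central path.

### 1.2. Trading feasibility for Newton steps

A user of the scenario approach has already agreed to violate a fraction $\epsilon$ of the constraints, so there is little reason to insist on every sampled one. This leads to the following question.

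> How many Newton systems must be solved in order to satisfy all but a fraction $\epsilon$ of $N$ constraints?

For well-conditioned linear constraints, small enough $\epsilon$, and the deterministic methods of Definition 2 below, the answer is

$$\min\{\sqrt N,\ (N/\epsilon)^{1/3}\}$$

up to logarithmic factors. The upper bound extends to general cones. It is attained by a path-following method with one additional rule: a constraint whose slack moves too fast is relaxed.

The analysis of this method borrows two ideas. Charging short steps to a least-squares energy comes from [9, 12, 13]. Controlling the step length by higher norms of the Newton direction comes from [12, 13, 14]. The new point is that the violation allowance can replace the special structure on which those papers rely. The lower bound uses a resisting oracle in the tradition of Nemirovski and Yudin [19].

Section 2 states the main results, and Section 3 proves them. Section 4 treats a single matrix inequality, Section 5 gives applications, and Section 6 concludes.

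## 2. Newton complexity of $\epsilon$-level solutions

We work first with homogeneous systems, and return to (1) in Corollary 1.

Let $K_1,\dots,K_N$ be closed, convex, pointed cones with nonempty interior. Each dual cone $K_i^*$ is equipped with a logarithmically homogeneous self-concordant barrier $G_i$ of parameter at most $\nu$, where $\nu\ge1$. We assume that the gradient and Hessian of $G_i$ can be evaluated. Fix $y_i^0\in\operatorname{int}K_i^*$ and put $e_i=-\nabla G_i(y_i^0)$. For linear constraints we take $K_i=\mathbb R_+$, $G_i=-\ln$, and $\nu=y_i^0=e_i=1$.

The problem data are a linear subspace $L$ of slack vectors $s=(s_1,\dots,s_N)$. We say that $L$ has *condition number at most $\kappa$* if it contains a vector $s^*$ with

$$s_i^*-e_i\in K_i,\qquad \kappa e_i-s_i^*\in K_i,\qquad i=1,\dots,N. \tag{2}$$

**Definition 1 ($\epsilon$-level solution).** A vector $s\in L$ is an $\epsilon$-level solution if $s_i\in\operatorname{int}K_i$ for all but at most $\epsilon N$ indices $i$.

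**Definition 2 (Newton method).** A *Newton solve* takes a positive definite matrix $H$ and a vector $g$, and returns

$$\operatorname*{argmin}_{s\in L}\ (s-g)^TH(s-g). \tag{3}$$

A *Newton method* is a deterministic procedure that accesses $L$ only through Newton solves and outputs a vector of $L$. It may know $\dim L$, $\kappa$ and $\epsilon$, and it may choose each pair $(H,g)$ as an arbitrary function of the earlier answers.

**Theorem 1.** *Let $L$ have condition number at most $\kappa$, let $\epsilon\in(0,1]$, and put $\ell=\ln(3\nu N\kappa)$. There is a Newton method that returns an $\epsilon$-level solution after at most*

$$\min\Big\{40\,\ell\sqrt{\nu N},\ \ 150\,\ell^{4/3}\big(\nu^2N/\epsilon\big)^{1/3}\Big\} \tag{4}$$

*iterations. Each iteration uses two Newton solves with the same block-diagonal $H$. One further solve produces the output.*

For $\epsilon<1/N$ the output satisfies every constraint, and (4) is the classical bound. The next theorem shows that, for linear constraints, the exponents of $N$ and $\epsilon$ cannot be improved by any Newton method.

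**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for all large $N$ and all $n$ with $\sqrt N\le n\le N-\sqrt N$. Consider linear constraints, and a Newton method that returns an $\epsilon$-level solution for every $n$-dimensional $L\subset\mathbb R^N$ of condition number at most $N$. On some such $L$, the method uses at least*

*(a) $\lfloor\sqrt N/28\rfloor$ solves, if $\epsilon=0$;*

*(b) $\big\lfloor c_0\min\{\sqrt{N/\ln N},\,(N/\epsilon)^{1/3}\}\big\rfloor$ solves, if $0<\epsilon\le\epsilon_0$.*

We now apply Theorem 1 to (1). Let $K$ be a cone as above, with reference point $e$, and write $\preceq$ for the order it induces. Let $D\ge1$ bound the VC-dimension of the sets $\{\delta:A(\delta)x+b(\delta)\notin K\}$, $x\in\mathbb R^n$. We make the usual measurability assumptions.

**Corollary 1.** *Fix $\epsilon,\beta\in(0,1)$, and draw $N\ge D$ independent samples $\delta^{(i)}$, where*

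$$4\,(2\mathrm eN/D)^D\exp(-\epsilon N/16)\le\beta. \tag{5}$$

*Given a target cost $J$ and $\kappa\ge1$, one can run*

$$O\big(\ln^{4/3}(3\nu N\kappa)\,(\nu^2N/\epsilon)^{1/3}\big)$$

*weighted least-squares solves in $n+1$ unknowns, with the following outcome.*

*(i) A point $\hat x$ with $c^T\hat x<J$ is returned whenever some $\bar x$ satisfies $\kappa^{-1}\le J-c^T\bar x\le\kappa$ and $\kappa^{-1}e\preceq A(\delta^{(i)})\bar x+b(\delta^{(i)})\preceq\kappa e$ for all $i$.*

*(ii) The probability of returning a point with $V(\hat x)>\epsilon$ is at most $\beta$.*

*Proof.* Introduce a scalar variable $x_0$. Form a system of $3N$ constraints, whose slacks are the $N$ vectors $A(\delta^{(i)})x+b(\delta^{(i)})x_0$, then $N$ copies of $x_0$, and $N$ copies of $Jx_0-c^Tx$. Under the hypothesis of (i), the point $\kappa(\bar x,1)$ shows that the condition number is at most $\kappa^2$.

Apply Theorem 1 at level $\epsilon/6$. At most $\epsilon N/2<N$ constraints fail, so $x_0>0$ and $Jx_0-c^Tx>0$. Thus $\hat x=x/x_0$ has cost below $J$ and violates at most $\epsilon N/2$ sampled constraints. We return $\hat x$ only after checking these properties.

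By Vapnik's relative deviation inequality [20], the left side of (5) bounds the probability that some $x$ with $V(x)>\epsilon$ violates at most $\epsilon N/2$ sampled constraints. This gives (ii). $\square$

Condition (5) is met by some $N=O\big((D\ln(2/\epsilon)+\ln(1/\beta))/\epsilon\big)$.

### 2.1. Discussion on the main results

*2.1.1. Feasibility vs. computation.* In the setting of Theorem 2 there is a threshold at about $\sqrt N$ violated constraints. Below it, violations save at most logarithmic factors. Above it, an allowance of $k\le\epsilon_0N$ violations brings the number of solves down to about $(N^2/k)^{1/3}$.

*2.1.2. Performance.* The target $J$ may be close to the optimal value of the sampled program. Suppose that this program has an optimizer and a strictly feasible point. Their convex combinations show that, for a target at a small distance $t$ above the optimum, one can take $\kappa=O(1/t)$, with a constant depending on the instance. The accuracy in cost therefore enters only through a logarithm. An unknown optimal value can be handled by bisection on $J$, and the guarantee (ii) is uniform over all the targets tried.

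*2.1.3. Scope of the lower bound.* Theorem 2 assumes no central path, neighborhood or step rule, and $H$ need not be diagonal. It is nevertheless an oracle bound for deterministic methods. It does not cover methods that use randomization or inspect the constraint matrix in other ways. The method of [6], which uses leverage scores, lies outside the model and beats the bound in (a) when $n$ is much smaller than $N$.

*2.1.4. Solves vs. arithmetic work.* We count Newton systems, in exact arithmetic. This is the natural measure when the systems are passed to a specialized or parallel solver. We claim no improvement over [7, 8] in total work for dense problems.

## 3. Technical preliminaries and proofs

### 3.1. Preliminaries

Let $G$ be one of the barriers above, with cone $K$. For $y\in\operatorname{int}K^*$ put

$$\tau(y)=-\nabla G(y),\qquad H(y)=\nabla^2G(y)^{-1},\qquad |z|_y=(z^TH(y)z)^{1/2}.$$

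For a linear constraint, $\tau(y)=1/y$ and $|z|_y=y|z|$. The proof of Theorem 1 uses only the following standard facts [5, Chapter 2].

**(B1)** $\tau(y/2)=2\tau(y)$, $\ |z|_{y/2}=\frac12|z|_y$, and $|\tau(y)|_y^2=\langle y,\tau(y)\rangle\le\nu$.

**(B2)** If $|z|_y<1$, then $\tau(y)+z\in\operatorname{int}K$. If $z\in K$, then $|z|_y\le\langle y,z\rangle$.

**(B3)** If $\rho=|z|_y<1$, then $y'=y+H(y)z\in\operatorname{int}K^*$, and

$$|\cdot|_{y'}\le\frac{|\cdot|_y}{1-\rho},\qquad |\tau(y')-\tau(y)+z|_y\le\frac{\rho^2}{1-\rho}.$$

The next two lemmas serve Theorem 2. Write $f_1,\dots,f_N$ for the standard basis of $\mathbb R^N$, and $[N]=\{1,\dots,N\}$. The first lemma says that a subspace of small codimension nearly contains many basis vectors. It is a form of the coherence-reducing reweighting of Cohen et al. [21].

**Lemma 1.** *Let $U\subset\mathbb R^N$ be a subspace of codimension at most $2T$. Let $F\subset[N]$ have at least $3N/4$ elements, and put $\alpha=8T/N$. There are a set $I\subset F$ with $|I|\ge N/2$, and a matrix $W$ with columns $w_i$, $i\in I$, such that:*

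*(i) $w_i$ is supported in $F$, and $f_i-w_i\in U$;*

*(ii) $W$ has operator norm at most $1$, its entries have modulus at most $\alpha$, and its rows and columns have squared Euclidean norm at most $\alpha$.*

*Proof.* Choose $a_j\in\mathbb R^{2T}$ such that $v\in U$ if and only if $\sum_j v_ja_j=0$. For $\lambda>0$, minimize

$$\ln\det\Gamma-\alpha\sum_{j\in F}\ln\pi_j,\qquad \Gamma=\lambda\,\mathrm{Id}+\sum_{j\in F}\pi_ja_ja_j^T,$$

over $\pi\in(0,1]^F$. The minimum is attained, since the function tends to infinity when any $\pi_j$ tends to zero.

At the minimizer put $\Pi_{ji}=\sqrt{\pi_j\pi_i}\,a_j^T\Gamma^{-1}a_i$. Then $0\preceq\Pi\preceq\mathrm{Id}$ and $\operatorname{tr}\Pi\le2T$. The optimality conditions give $\Pi_{jj}\le\alpha$, with equality whenever $\pi_j<1$. Hence $I=\{i:\pi_i=1\}$ omits at most $2T/\alpha=N/4$ elements of $F$.

Set $W_{ji}=\sqrt{\pi_j}\,\Pi_{ji}$ for $j\in F$, $i\in I$, and let the other rows be zero. Property (ii) follows from $\|\Pi\|\le1$, $|\Pi_{ji}|\le\alpha$ and $(\Pi^2)_{jj}\le\alpha$. Moreover,

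$$a_i-\sum_jW_{ji}a_j=\lambda\Gamma^{-1}a_i,$$

and this vector has squared norm at most $\lambda\,a_i^T\Gamma^{-1}a_i\le\lambda\alpha$. Let $\lambda\to0$ along a sequence on which $I$ is constant and $W$ converges. The limit satisfies (i) and (ii). $\square$

For the second lemma, let $0<\mu\le1/4$ and let $l_0$ satisfy $2T\le2^{l_0}<4T$. Let $\xi$ take each of the values $\pm2^l$, $l=0,\dots,l_0$, with probability $\mu2^{-l}$, and the value $0$ otherwise. For $|\gamma|\le1$, direct summation gives

$$E\xi^2\le16\mu T,\qquad E\min\{\gamma^2\xi^2,1\}\le8\mu|\gamma|, \tag{6}$$

$$\Pr\{\gamma\xi\le-1\}\ge\mu|\gamma|/2\qquad\text{if }|\gamma|\ge1/(2T). \tag{7}$$

**Lemma 2.** *There are absolute constants $\mu_0,c_1>0$ with the following property. Let $\mu\le\mu_0$, and let $\xi_{tj}$, for $t\le T$ and $j\le N$, be independent copies of $\xi$. Let $I_t\subset[N]$ have at least $N/5$ elements and be determined by the $\xi_{uj}$ with $u<t$. Fix $\gamma\in\mathbb R^T$ with $\|\gamma\|_1=1$. Then, with probability at least $1-4\exp(-c_1\mu N)$, at least $\mu N/100$ of the sums*

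$$X_j=\sum_{t:\,j\in I_t}\gamma_t\xi_{tj}$$

*are smaller than $-1/4$.*

*Proof.* Fix smooth functions $\varphi,\psi:\mathbb R\to[0,1]$ as follows. Let $\varphi=1$ on $(-\infty,-3/4]$ and $\varphi=0$ on $[-1/4,\infty)$. Let $\psi(0)=0$, and $\psi=1$ outside $(-1/4,1/4)$.

Reveal the $\xi_{tj}$ one at a time, in order of increasing $t$, and let $X_j$ denote the running sums. Revealing $\xi_{tj}$ changes each of

$$\Phi=\sum_j\varphi(X_j),\qquad \Psi=\sum_j\psi(X_j)$$

by at most $1$. By the symmetry of $\xi$, Taylor's formula and (6), the conditional mean of this change has modulus at most $C\mu|\gamma_t|$, for an absolute constant $C$. The same bound holds for its conditional second moment.

Freedman's inequality [22] states that a martingale started at zero, with increments bounded by $2$ and total conditional variance at most $\sigma^2$, ever reaches modulus $x$ with probability at most $2\exp(-x^2/(2\sigma^2+4x))$. We apply it with $\sigma^2=C\mu N$. Outside an event of probability $4\exp(-c_1\mu N)$, both $\Phi$ and $\Psi$ stay within $\mu N/100$ of their accumulated conditional means. Assume that this happens.

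Then $\Psi\le(C+1)\mu N$ throughout, so at most this many $X_j$ lie outside $(-1/4,1/4)$ at any time. These coordinates contribute at least $-C(C+1)\mu^2N$ to the accumulated mean of $\Phi$.

Every other coordinate has $\varphi(X_j)=0$ and contributes a nonnegative amount. If $\mu_0$ is small, at least $N/8$ of them belong to $I_t$ at the start of round $t$. Each of those contributes at least $\Pr\{\gamma_t\xi\le-1\}$. The indices with $|\gamma_t|\ge1/(2T)$ carry at least half of $\|\gamma\|_1$, so (7) shows that the accumulated mean of $\Phi$ is at least

$$\mu N/32-C(C+1)\mu^2N\ge\mu N/50$$

for small $\mu_0$. Hence $\Phi\ge\mu N/100$ at the end, which proves the lemma. $\square$

### 3.2. Proof of Theorem 1

Apply $\tau$ and $H$ block by block, and put $\|z\|_y^2=\sum_i|z_i|_y^2$. Let $R_y(z)$ be $z$ minus the answer to the Newton solve $(H(y),z)$. The map $R_y$ is linear, $H(y)R_y(z)$ is orthogonal to $L$, and $\|R_y(z)\|_y$ is the distance from $z$ to $L$ in the norm $\|\cdot\|_y$. Put

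$$m=\nu N,\qquad\theta=36\nu\ell/\epsilon.$$

**Algorithm.** Start from $y=y^0$, $r=e$, $\lambda=1$. While $\lambda>1/(2m\kappa)$, do the following.

1. Compute $d=R_y(\tau(y))$ and $h=R_y(\tau(y)-r)$. Set
$$a_i=|d_i|_y,\qquad\omega=\Big(m+\sum_ia_i^3\Big)^{1/3},\qquad\eta=\frac1{30\,\omega}.$$
2. Set $z=\eta d+(1-\eta)h$ and $y'=y+H(y)z$. Multiply $r$ and $\lambda$ by $1-\eta$.
3. *Relax* each constraint with $a_i>\theta$: add $\tau_i(y')$ to $r_i$, and set $y_i=y_i'/2$. For the other constraints set $y_i=y_i'$.

At the end, return $s=\tau(y)-r-R_y(\tau(y)-r)$.

The vector $r$ is a shift of the constraints. Steps 1 and 2 follow the central path as this shift shrinks, and $a_i$ is the speed of constraint $i$ along the path. We write $y^+,r^+,h^+$ for the values in the next iteration.

*Invariants.* We claim that every iterate $y$ is interior and satisfies

$$\|h\|_y\le1/300,\qquad\langle y,s^*\rangle\le m\kappa. \tag{8}$$

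Initially $h=0$, and the second inequality follows from (2) and (B1).

Assume (8), and put $\rho_i=|z_i|_y\le\eta a_i+|h_i|_y$. Then

$$\|\rho\|_4\le\eta\|a\|_3+\|h\|_y\le 11/300<0.04, \tag{9}$$

so $y'$ and $y^+$ are interior. By linearity, $z$ is congruent to $\tau(y)-(1-\eta)r$ modulo $L$. By (B1), relaxing a constraint leaves $\tau-r$ unchanged. Therefore

$$\tau(y^+)-r^+=\tau(y')-(1-\eta)r\equiv\tau(y')-\tau(y)+z\pmod L.$$

Relaxation only decreases the local norms, so (B3) gives

$$\|h^+\|_{y^+}\le\|\rho\|_4^2/0.96^2<1/300.$$

Finally, $y'-y$ is orthogonal to $s^*$, and halving a block of $y'$ decreases $\langle y',s^*\rangle$. This proves (8).

*The energy inequality.* Define

$$\mathcal E=\|d\|_y^2=\sum_ia_i^2\le m,\qquad B=\sum_{i:\,a_i>\theta}a_i^2.$$

We show that

$$\mathcal E^+\le\mathcal E-B/2+9\theta m\eta+0.03\,\omega^2. \tag{10}$$

The vector $\bar s=\tau(y)-d$ belongs to $L$, so $\mathcal E^+\le\|\tau(y^+)-\bar s\|_{y^+}^2$. By (B3) and (9),

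$$a_i':=|\tau_i(y')-\bar s_i|_{y'}\le\frac{a_i}{1-\rho_i}+\frac{\rho_i}{(1-\rho_i)^2}\le a_i+1.1(a_i+1)\rho_i.$$

A constraint that is not relaxed thus contributes at most

$$\big(a_i+1.1(a_i+1)\rho_i\big)^2\le a_i^2+4.5(a_i^2+1)\rho_i. \tag{11}$$

For these constraints $\rho_i\le\eta\theta+|h_i|_y$. By the Cauchy–Schwarz inequality, the last terms in (11) add up to at most

$$4.5\,\eta\theta(\mathcal E+N)+\frac{4.5}{300}\big(\|a\|_4^2+\sqrt N\big)\le9\theta m\eta+0.03\,\omega^2.$$

A relaxed constraint has $a_i>\theta\ge36\nu$. By (B1), it contributes

$$\tfrac14\,|2\tau_i(y')-\bar s_i|_{y'}^2\le\tfrac14(a_i'+\sqrt\nu)^2\le a_i^2/2.$$

Adding the contributions proves (10).

*Counting.* Since $a_i\le\omega$, we have $\omega^3\le m+\theta\mathcal E+\omega B$. Hence

$$\omega^2\le60\,\theta m\eta+B. \tag{12}$$

Substituting in (10) gives $\mathcal E^+\le\mathcal E-B/3+11\theta m\eta$.

The following sums run over all iterations. The stopping rule gives $\sum\eta\le\ln(2m\kappa)+1/30\le\ell$. Telescoping the energy, and then using (12), we obtain

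$$\sum B\le3m+33\,\theta m\ell\le36\,\theta m\ell,\qquad\sum\omega^2\le96\,\theta m\ell.$$

Each relaxation contributes more than $\theta^2$ to $\sum B$. The number of relaxations is therefore at most $36m\ell/\theta=\epsilon N$.

Since $\sum1/\omega\le30\ell$, Hölder's inequality bounds the number of iterations by

$$\Big(\sum\omega^2\Big)^{1/3}\Big(\sum\frac1\omega\Big)^{2/3}\le(96\,\theta m\ell)^{1/3}(30\ell)^{2/3}\le150\,\ell^{4/3}(\nu^2N/\epsilon)^{1/3}.$$

Also $\omega^3\le m+\mathcal E^{3/2}\le2m^{3/2}$, which gives the other bound in (4).

*The output.* If constraint $i$ was never relaxed, then at the end $r_i=\lambda e_i$ and $s_i=\tau_i(y)-\lambda e_i-h_i$. By (B2), (2) and (8),

$$|\lambda e_i|_y\le\lambda\langle y_i,e_i\rangle\le\lambda\langle y,s^*\rangle\le1/2.$$

Since $|h_i|_y\le1/300$, (B2) gives $s_i\in\operatorname{int}K_i$. $\square$

### 3.3. Proof of Theorem 2

Let $T$ be the claimed bound, and suppose that a method always uses fewer than $T$ solves. Append one solve with $g$ equal to the output, whose answer is the output itself. Padding with arbitrary queries, we may regard the method as a rule that produces $T$ successive queries from any sequence of answers.

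We construct the answers together with a subspace $L$ of dimension $n$ and condition number at most $N$. All the answers will be correct for $L$, and none will be an $\epsilon$-level solution. This is the required contradiction.

*Consistent answers.* Start with the all-ones vector $p_0=\mathbf 1$. Round $t$ produces vectors $p_t$, $q_t$ and $y_t$. With $S_t=\operatorname{span}(q_1,\dots,q_t)$, we maintain the property

$$y_1,\dots,y_t\ \text{ are orthogonal to } S_t\text{ and to }p_t. \tag{13}$$

Let $(H,g)$ be query $t$, and write $|v|_H^2=v^THv$. Let $U$ be the orthogonal complement of the $2t$ vectors

$$y_1,\dots,y_{t-1},\quad Hq_1,\dots,Hq_{t-1},\quad Hp_{t-1},\quad Hg.$$

We shall choose $u,v\in U$ with $|u|_H=|v|_H$, and set

$$q_t=p_{t-1}+u+v,\qquad p_t=p_{t-1}+2u.$$

The answer $s^{(t)}$ is the $H$-orthogonal projection of $g$ onto $S_t$, and we put $y_t=H(g-s^{(t)})$.

The earlier $y$'s are orthogonal to $q_t$ and $p_t$, because $u,v\in U$. The vector $y_t$ is orthogonal to $S_t$ by construction. The difference $p_t-q_t=u-v$ is $H$-orthogonal to $g$ and to $S_{t-1}$. It is also $H$-orthogonal to $q_t$, since

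$$(u-v)^THq_t=|u|_H^2-|v|_H^2=0.$$

Hence $y_t$ is orthogonal to $p_t$, and (13) holds.

After $T$ rounds, choose any $n$-dimensional $L$ with

$$S_T+\operatorname{span}(p_T)\subset L\subset\{y_1,\dots,y_T\}^\perp.$$

This is possible because $T+1\le n\le N-T$. Since $s^{(t)}\in L$ and $y_t\perp L$, every answer solves (3).

It remains to choose $u$ and $v$ so that $p_T$ is positive and well conditioned, while $S_T$ contains no $\epsilon$-level solution.

*Keeping $p_t$ positive.* Put $\alpha=8T/N$, and fix a number $\Lambda$, specified below, with

$$\Lambda T\le N/128. \tag{14}$$

We take $u=\sigma_t(f_{i_t}-w_{i_t})$, where $0\le\sigma_t\le\Lambda$ and $w_{i_t}$ comes from Lemma 1. Thus

$$p_t=\mathbf 1+2\sum_{k\le t}\sigma_kf_{i_k}-z_t,\qquad z_t=z_{t-1}+2\sigma_tw_{i_t},\qquad z_0=0.$$

We maintain

$$\|z_t\|_\infty\le1/2,\qquad\|z_t\|_2^2\le2\Lambda t\le N/64. \tag{15}$$

By (15), the set $F=\{j:|z_{t-1,j}|\le1/4\}$ has at least $3N/4$ elements. Apply Lemma 1 to $U$ and $F$. In each round we *mark* at most three indices, and we delete the previously marked ones from $I$. Sort the remaining indices by $|f_i-w_i|_H$. For large $N$, they split into two sets $I^-$ and $I^+$, each of size at least $N/5$, such that for some $M>0$

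$$|f_j-w_j|_H\le M\le|f_i-w_i|_H\qquad(j\in I^-,\ i\in I^+).$$

Since $\|W^Tz_{t-1}\|_2^2\le N/64$, some $i_t\in I^+$ has $|\langle z_{t-1},w_{i_t}\rangle|\le1/3$. Choose this index and mark it.

For any $\sigma_t\in[0,\Lambda]$, the update changes $z$ only on $F$, by at most $2\Lambda\alpha\le1/8$ in each coordinate. It increases $\|z\|_2^2$ by at most $4\Lambda/3+4\Lambda^2\alpha\le2\Lambda$. So (15) is preserved. In particular, the entries of $2p_T$ lie in $[1,3+4\Lambda T]\subset[1,N]$, and $L$ has condition number at most $N$.

*Choosing $v$.* We take $v=\zeta_t-W\zeta_t\in U$, with $\zeta_t$ supported in $I^-$. Call $\zeta_t$ *admissible* if

$$|v|_H\le\Lambda M,\qquad\|W\zeta_t\|_\infty\le1/2.$$

In that case $\sigma_t=|v|_H/|f_{i_t}-w_{i_t}|_H$ lies in $[0,\Lambda]$, and it gives $|u|_H=|v|_H$.

Suppose that every $\zeta_t$ is admissible. We have $q_t=(p_{t-1}+p_t)/2+\zeta_t-W\zeta_t$. Outside the coordinates $i_1,\dots,i_T$, this differs from $\zeta_t$ by at most $2$. Every nonzero vector of $S_T$ is a positive multiple of some $\sum_t\gamma_tq_t$ with $\|\gamma\|_1=1$, and

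$$\Big(\sum_t\gamma_tq_t\Big)_j\le2+\Big(\sum_t\gamma_t\zeta_t\Big)_j\qquad\text{for }j\notin\{i_1,\dots,i_T\}. \tag{16}$$

The zero vector is not an $\epsilon$-level solution. So it suffices to make the right side of (16) negative at more than $\epsilon N$ such coordinates, for every $\gamma$.

*Part (a).* Take $\Lambda=6T$. Then (14) holds for $T=\lfloor\sqrt N/28\rfloor$. In round $t$, choose and mark two indices $j,j'\in I^-$, and put $\zeta_t=3T(f_j-f_{j'})$. This is admissible, since $|v|_H\le6TM$ and $\|W\zeta_t\|_\infty\le\Lambda\alpha\le1/16$.

The supports of the $\zeta_t$ are disjoint and avoid $i_1,\dots,i_T$. Given $\gamma$, pick $t$ with $|\gamma_t|\ge1/T$. At one of the two coordinates in the support of $\zeta_t$, the right side of (16) is at most $-1$. This proves (a).

*Part (b).* Put

$$C_0=\max\{300,\,3/c_1\},\qquad\epsilon_0=\mu_0/C_0,$$

$$\mu=C_0\max\{\epsilon,\ T\ln N/N\},\qquad\Lambda=96\sqrt{\mu TN}.$$

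For large $N$ we have $\mu\le\mu_0$. Condition (14) asks that $\mu T^3/N$ be below an absolute constant. This holds for small $c_0$, since $\epsilon T^3\le c_0^3N$ and $T^4\ln N\le c_0^4N^2$.

We choose $\zeta_t$ at random, setting $\zeta_{tj}=12\,\xi_{tj}$ for $j\in I^-$, with $\xi_{tj}$ as in Lemma 2. Condition on the earlier rounds. By independence and (6),

$$E|v|_H^2\le144\cdot16\,\mu TNM^2=\Lambda^2M^2/4.$$

So $|v|_H>\Lambda M$ with probability at most $1/4$.

Each entry of $W\zeta_t$ is a sum of independent centered terms. They are bounded by $48T\alpha$, and their total variance is at most $2304\,\mu T\alpha$. Both quantities are $O(c_0^2/\ln N)$. For small $c_0$, Bernstein's inequality and a union bound show that $\|W\zeta_t\|_\infty>1/2$ with probability at most $1/4$.

Hence all $T$ rounds are admissible with probability at least $2^{-T}$.

Now apply Lemma 2, with $I_t$ the set $I^-$ of round $t$. If some round is inadmissible, stop the construction and take $I_t=[N]$ afterwards. The unit sphere of $\ell_1^T$ has a $1/(48T)$-net with at most $(1+96T)^T\le N^T$ points. The conclusion of Lemma 2 fails at some point of this net with probability at most

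$$4N^T\exp(-c_1\mu N)\le4N^{-2T}<2^{-T}.$$

There is therefore an outcome in which all rounds are admissible and the conclusion holds on the whole net. Fix such an outcome.

For each net point, $\sum_t\gamma_t\zeta_t$ has at least $\mu N/100$ entries below $-3$. Since $|\zeta_{tj}|\le48T$, for every $\gamma$ on the sphere it has at least that many entries below $-2$. By (16), every nonzero vector of $S_T$ has at least $\mu N/100-T>\epsilon N$ negative entries. This proves (b). $\square$

## 4. Extension to a single matrix inequality

Section 5.3 of [1] treats a matrix inequality as an infinite family of scalar constraints, to be satisfied along most random directions. Here we measure violation by the number of eigenvalues of the wrong sign. This measure is invariant under congruence, and it agrees with Definition 1 on diagonal matrices. The cube-root bound survives without any block structure.

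**Theorem 3.** *Let $L$ be a subspace of the symmetric $m\times m$ matrices, containing some $S^*$ with $\mathrm{Id}\preceq S^*\preceq\kappa\,\mathrm{Id}$. Let $\epsilon\in(0,1]$ and $\ell=\ln(3m\kappa)$. There is a Newton method that returns $S\in L$ with at most $\epsilon m$ nonpositive eigenvalues. It uses at most $150\,\ell^{4/3}(m/\epsilon)^{1/3}$ iterations of two solves each, and one final solve.*

*Proof.* Use the barrier $-\ln\det Y$, so that $\tau(Y)=Y^{-1}$ and $\|z\|_Y^2=\operatorname{tr}(YzYz)$. Run the algorithm of Section 3.2 from $Y=r=\mathrm{Id}$, with $\theta=36\ell/\epsilon$ and two changes.

First, let $a_1,\dots,a_m$ be the moduli of the eigenvalues of $D=Y^{1/2}dY^{1/2}$. Put

$$C=(1-\eta)Y^{1/2}hY^{1/2},\qquad Z=\eta D+C,$$

so that $Y'=Y^{1/2}(\mathrm{Id}+Z)Y^{1/2}$.

Second, let $Q$ be the spectral projector of $D$ for the eigenvalues of modulus greater than $\theta$. In Step 3, set

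$$Y^+=Y^{1/2}(\mathrm{Id}+Z-Q/2)Y^{1/2},$$

and add $(Y^+)^{-1}-(Y')^{-1}$ to $r$.

Bound (9) holds for the Schatten 4-norm of $Z$. Thus $0\prec Y^+\preceq Y'$, and the matrix added to $r$ is positive semidefinite, with the same rank as $Q$. A direct computation gives

$$\|\tau(Y')-\tau(Y)+z\|_{Y'}=\|Z^2\|_F\le0.04^2.$$

Both $\|\cdot\|_Y$ and $\langle Y,S^*\rangle$ are monotone in $Y$, so (8) is preserved.

For the energy, we test with the same point $\bar s=Y^{-1}-d$ as before. Put $X=(\eta D-Q/2)(\mathrm{Id}-D)-D$. Then

$$\mathcal E^+\le\operatorname{tr}\big[(X+C(\mathrm{Id}-D))^2\big]\le\|X+C(\mathrm{Id}-D)\|_F^2.$$

The matrix $X$ is a function of $D$. Its $i$-th eigenvalue has modulus at most $a_i+(a_i+1)\eta a_i$ if $a_i\le\theta$, and at most $(\frac12+\frac1{30})(a_i+1)\le0.55a_i$ otherwise. Applying (11) with $\rho_i=\eta a_i$ gives

$$\|X\|_F^2\le\mathcal E-B/2+9\theta m\eta.$$

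In both cases the modulus is at most $2a_i$, so $\|X(\mathrm{Id}-D)\|_F\le4\omega^2$. The operator norm of $\mathrm{Id}-D$ is at most $2\omega$. The terms involving $C$ therefore add at most $(8/300+4/300^2)\,\omega^2\le0.03\,\omega^2$. This is (10).

The counting argument now applies without change. It gives the iteration bound, and shows that the ranks of the projectors $Q$ add up to at most $\epsilon m$. At the end $r=\lambda\,\mathrm{Id}+r'$, with $\operatorname{rank}r'\le\epsilon m$. As before,

$$S+r'=Y^{-1}-\lambda\,\mathrm{Id}-h\succ0.$$

Hence $S$ is positive definite on the kernel of $r'$, which proves the theorem. $\square$

## 5. Applications

In this section the hypothesis of Corollary 1(i) is assumed, and $\beta$ is fixed. The notation $\tilde O$ hides powers of the logarithms of $n$, $\nu$, $1/\epsilon$ and $\kappa$.

We use the bound of Goldberg and Jerrum [23]. If membership in a family of sets with $n$ real parameters is decided by $k$ polynomial inequalities of degree at most $p$, then its VC-dimension is $O(n\ln(2kp))$.

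### 5.1. Uncertain linear programs

Suppose that each scenario imposes one linear inequality. Then $\nu=1$ and $D=O(n)$, and Corollary 1 uses

$$\tilde O\big(n^{1/3}\epsilon^{-2/3}\big)$$

solves, for any distribution $P$ and any dependence of the data on $\delta$. Solving the sampled program exactly takes $\tilde O(\sqrt{n/\epsilon})$ solves with the logarithmic barrier, and $\tilde O(\sqrt n)$ with the method of [6]. Up to the hidden factors, the new bound is smaller than both when $\epsilon\gg n^{-1/4}$.

### 5.2. Uncertain least-squares problems

The problem of minimizing $t$ subject to $\|A(\delta)x-b(\delta)\|_2\le t$ has one second-order cone constraint per scenario. This cone has $\nu=2$ in every dimension, and again $D=O(n)$. The same bound $\tilde O(n^{1/3}\epsilon^{-2/3})$ holds, regardless of the number of rows of $A(\delta)$.

### 5.3. Uncertain semidefinite programs

If each scenario imposes a $q\times q$ matrix inequality, then $\nu=q$. Semidefiniteness is decided by the signs of the coefficients of the characteristic polynomial, so $D=O(n\ln 2q)$. Corollary 1 uses $\tilde O(q^{2/3}n^{1/3}\epsilon^{-2/3})$ solves, against the classical $\tilde O(\sqrt{qn/\epsilon})$.

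## 6. Conclusions

A tolerance for constraint violation reduces the number of Newton steps as well as the number of constraints. For strictly feasible conic systems with fixed barrier parameter and fixed violation level, the dependence on the number of constraints falls from a square root to a cube root, while the dependence on conditioning remains polylogarithmic.

For linear constraints and deterministic methods that see the data only through Newton solves, both the square root for exact feasibility and the trade-off at small violation levels are optimal up to logarithmic factors. We do not know whether randomized methods can improve these exponents when $n$ is proportional to $N$. We also do not know whether the weights of [6] can be combined with relaxation so as to replace $N$ by $n$ in (4).
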